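# Diffeomorphic Hit-and-Run: quadratic relaxation time for preconditioned heavy-tailed convex measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Diffeomorphic Contraction Sampler (DCS) of Brešar and Mijatović maps a target on $\mathbb R^d$ to a ball and samples there. Its non-asymptotic guarantees assume that the pulled-back density is log-concave. With the standard contraction and a smooth automorphism, this fails for every Student-$t$ law with fewer than two degrees of freedom. For DCS based on Hit-and-Run, we replace it by an assumption on the target itself: $\pi^{-1/(d+\alpha)}$ is convex for some $\alpha>0$. No moments, smoothness or symmetry are needed. For fixed $\alpha$ and contraction parameter $\beta=1$, the relaxation time is $O(\kappa d^2)$, where $\kappa$ is a geometric conditioning parameter. A suitable affine preconditioner always gives $\kappa\le1$, and the bound is attained up to a constant for each fixed $\alpha\le1$. When $\kappa\le 1$, the mixing time from an $H$-warm start is $O(d^2\log(H/\varepsilon))$. We also give cold-start bounds and, for exact sampling on chords under two-sided tail bounds, uniform ergodicity with polynomial constants.

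## 1. Introduction

Heavy tails slow down local Markov chain samplers, and one remedy is to compactify the state space. The DCS of [6] pulls a target $\pi$ on $\mathbb R^d$ back to a density $\pi_B$ on a ball. The resulting chain is uniformly ergodic under a tail condition, with unspecified constants [6, Thm 3.1]. If $\pi_B$ is log-concave (Assumption (Conv) of [6]) and nearly isotropic, its Hit-and-Run version mixes from an $H$-warm start in $O(d^3H^4\varepsilon^{-4}\log^3(2H/\varepsilon))$ steps [6, Thm 3.6(b)].

Assumption (Conv) is restrictive. With the standard contraction it excludes even the Cauchy law (Proposition 3.5). We work instead with Borell's *convex measures* [5], for which $\pi^{-1/(d+\alpha)}$ is convex for some $\alpha>0$. This class contains the log-concave laws, the Student-$t$ and skewed Student-$t$ laws with any number of degrees of freedom, and their restrictions to convex sets. For fixed $\alpha$, our contributions are as follows.

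**(I) A spectral gap for every convex measure.** The relaxation time of DCS with Hit-and-Run and $\beta=1$ is $O(\kappa d^2)$, and $\kappa\le 1$ after a suitable affine change of variables (Theorem 3.1). This holds for exact sampling on chords, for slice sampling on chords, and for Neal's shrinkage procedure. An example attains the bound for each $\alpha\le1$.

**(II) Mixing bounds without (Conv).** When $\kappa\le 1$, the warm-start mixing time is $O(d^2\log(H/\varepsilon))$. This saves a factor $d$ over [6] and makes the dependence on $H/\varepsilon$ logarithmic. We also bound the mixing time from each interior point of the support. For exact sampling on chords and under two-sided tail bounds, we bound it uniformly over all starting points (Theorem 3.4).

**(III) Linear relaxation time for skewed Student-$t$ targets.** For the standardised family the relaxation time is $O(d)$, uniformly in the skewness vector (Example B.1).

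Section 2 defines the sampler. Section 3 states the results and compares them with earlier work, and Section 4 lists open questions. Appendix A contains the main proofs and Appendix B the examples.

## 2. The diffeomorphic Hit-and-Run framework

Throughout, $d\ge2$ and $N=d+1$. We write $B(R)$ for the centred open ball of radius $R$ in $\mathbb R^d$. The letters $c,C$ denote positive universal constants that may change from line to line. For matrices, $|\cdot|$ is the Frobenius norm.

### 2.1. Convex measures and the radial contraction

Let $\nu$ be a probability measure on $\mathbb R^d$ with density proportional to $\pi$. Our assumption, for some $\alpha>0$, is

**(Cvx-$\alpha$):** the function $\pi^{-1/(d+\alpha)}:\mathbb R^d\to(0,\infty]$ is convex.

This property passes to every smaller $\alpha$, and log-concave densities have it for all $\alpha$. Put
$$a:=\min\{\alpha,1\},\qquad V:=\pi^{-1/(d+a)},$$
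so that $V$ is convex. After changing $\pi$ on a null set, we may assume that the state space $\{\pi>0\}$ is open. Then $V$ is continuous on it.

We use the contraction of [6] with $\beta=1$:
$$\mathrm{RC}(z):=\frac{z}{1-|z|},\qquad z\in B(1).$$
Its Jacobian is $(1-|z|)^{-d-1}$. The pull-back $\nu_B$ of $\nu$ therefore has density proportional to
$$\pi_B(z)=W(z)^{-(d+a)}(1-|z|)^{a-1},\qquad W(z):=(1-|z|)\,V(\mathrm{RC}(z)).\tag{1}$$
This density can be unbounded, and it can be multimodal along chords.

### 2.2. Preconditioning

Consider the set
$$K:=\{(y,t)\in\mathbb R^d\times(0,\infty):\ tV(y/t)<1\}.$$
It is open, and it is convex because the perspective $tV(y/t)$ of a convex function is convex. The substitution $y=tx$ gives $\int_Kt^{a-1}=(d+a)^{-1}\int\pi<\infty$. An unbounded open convex subset of $\{t>0\}$ contains a half-infinite cylinder, on which this integral diverges. Hence $K$ is bounded. In particular, $W_*:=\inf W=\inf_xV(x)/(1+|x|)$ is positive.

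Let $r$ be the inradius of $K$, and let $\operatorname{Cov}K$ be the covariance matrix of the uniform law on $K$. Define
$$\kappa:=\|\operatorname{Cov}K\|_{\rm op}/r^2,\qquad \Lambda:=a^{-5}\kappa d^2.\tag{2}$$
These quantities are finite and do not depend on the normalisation of $\pi$. The parameter $\kappa$ takes the place of the isotropy constant in [6]. By [9, Thm 4.1],
$$r^2\ge\lambda_{\min}(\operatorname{Cov}K),\qquad 2r\le\operatorname{diam}K\le2(N+1)\|\operatorname{Cov}K\|_{\rm op}^{1/2}.\tag{3}$$
Thus $\kappa$ is at most the condition number of $\operatorname{Cov}K$, and $\Lambda\ge c$.

To precondition, we use the map $z\mapsto\mu+A\,\mathrm{RC}(z)$ with $\mu\in\mathbb R^d$ and $A$ invertible. This is a total diffeomorphism in the sense of [6], with ball automorphism $z\mapsto Az/(1-|z|+|Az|)$. Using it amounts to replacing $\pi$ by $\pi(\mu+A\,\cdot)$. All definitions and assumptions refer to the target after this replacement.

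### 2.3. The sampler

**Algorithm (DCS-HnR).** Given $X_n=x$, put $z=\mathrm{RC}^{-1}(x)$.

1. Draw independent uniform variables $\theta\in\mathbb S^{d-1}$ and $\zeta\in(0,1)$, and set $s=\zeta^{1/(d+a)}/W(z)$.
2. Let $\mathcal C=(z+\mathbb R\theta)\cap B(1)$ and $\Sigma=\{z'\in\mathcal C:sW(z')<1\}$. Let $\lambda$ be the finite measure on $\mathcal C$ with density $(1-|z'|)^{a-1}$ with respect to length.
3. Draw $Z$ by one of the following rules, fixed in advance.
   - **(E), exact.** Draw $Z$ from the density proportional to $\pi_B$ on $\mathcal C$.
   - **(S), slice.** Draw $Z$ from $\lambda$ conditioned on $\Sigma$.
   - **(N), shrinkage [14].** Start with the bracket $\mathcal C$ and draw a point from $\lambda$ conditioned on the bracket. Return it if it lies in $\Sigma$. Otherwise cut the bracket there, keep the piece containing $z$, and repeat.
4. Set $X_{n+1}=\mathrm{RC}(Z)$.

Rule (E) is classical Hit-and-Run for $\pi_B$. If $\alpha\ge1$, then $\lambda$ is length, and (S) and (N) are the usual slice samplers for $\pi_B$ on the chord. Rule (N) accesses $\pi$ only through point evaluations.

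We write $Z_n=\mathrm{RC}^{-1}(X_n)$ and denote the kernel of this chain by $Q$.

## 3. Convergence theory

### 3.1. Spectral gap

For each rule, $Q$ is $\nu_B$-reversible and positive semidefinite (Lemma A.1). With $Z_0\sim\nu_B$, set
$$\mathcal E(f):=\tfrac12\mathbb E\,(f(Z_1)-f(Z_0))^2,\qquad \operatorname{gap}(Q):=\inf_f\frac{\mathcal E(f)}{\operatorname{Var}_{\nu_B}f},$$
where the infimum is over non-constant $f\in L^2(\nu_B)$.

**Theorem 3.1 (Spectral gap).** *Let $\pi$ satisfy (Cvx-$\alpha$), and use any of the rules (E), (S), (N).*

*(a) We have*
$$\operatorname{gap}(Q)\ge\frac c\Lambda=\frac{c\,\min\{\alpha,1\}^5}{\kappa\,d^2}.$$

*(b) There is a preconditioner $(\mu,A)$ for which $\kappa\le1$.*

*(c) For $\alpha\in(0,1]$, the target $\pi(x)=\max\{1,|x|_\infty\}^{-(d+\alpha)}\mathbf 1_{(0,\infty)^d}(x)$ satisfies (Cvx-$\alpha$) and has $\kappa=1/3$ and $\operatorname{gap}(Q)\le Cd^{-2}$.*

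**Remark 3.2.** For rule (E), convexity is needed only up to a bounded factor. If $\pi\le\tilde\pi\le b\pi$ with $\pi$ as above, then the chain targeting $\tilde\pi$ has gap at least $c/(b\Lambda)$. This is the Holley–Stroock argument. The unnormalised Dirichlet form is an integral over chords of $\inf_k\int_{\mathcal C}(f-k)^2\pi_B$, so it increases with $\pi$. The unnormalised variance $\inf_k\int(f-k)^2\pi_B$ increases by a factor of at most $b$.

**Remark 3.3.** The proof of (a) also covers Assumption (Conv), for an arbitrary diffeomorphism onto the ball. Take $a=1$ and $W=\pi_B^{-1/(d+1)}$. The set $\Omega$ of Appendix A.1 is then itself convex, and the argument applies with $K=\Omega$ and $\Psi=\mathrm{Id}$.

### 3.2. Non-asymptotic bounds and uniform ergodicity

For an initial law $\varsigma$, let
$$\tau(\varepsilon,\varsigma):=\inf\{n\ge0:\|\mathbb P_\varsigma(X_n\in\cdot)-\nu\|_{\rm TV}\le\varepsilon\}.$$
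We consider three further conditions.

- **(Warm):** $\varsigma\le H\nu$ for some $H\ge1$.
- **(Cold):** for some $L\ge2$, the starting point satisfies $|x|\le L$, and $V\le LW_*$ on $x+B(1/L)$.
- **(Tail):** $\alpha\le d$ and, for some $k\ge1$ and some normalisation of $\pi$,
$$k^{-d}\le\pi(x)(1+|x|)^{d+\alpha}\le1\quad\text{for all }x\in\mathbb R^d.$$

Every point of the state space satisfies (Cold) for some $L$. In (Tail), the two bounds may differ by a factor exponential in $d$ while $k$ stays bounded.

**Theorem 3.4 (Mixing times).** *Let $\pi$ satisfy (Cvx-$\alpha$) and let $\varepsilon\in(0,1)$.*

*(a) Under (Warm), for each of the three rules, $\tau(\varepsilon,\varsigma)\le C\Lambda\log(2H/\varepsilon)$.*

*(b) Under (Cold), for each of the three rules, $\tau(\varepsilon,\delta_x)\le C\Lambda\,d\log\dfrac{dL}{a\varepsilon}$.*

*(c) Under (Tail), we have $\kappa\le Ck^2$ and, for rule (E),*
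$$\sup_{x\in\mathbb R^d}\|\mathbb P_x(X_n\in\cdot)-\nu\|_{\rm TV}\le dk\,\exp\Big(-\frac{c\,a^6\,n}{\kappa d^3}\Big)\qquad\text{for all }n\in\mathbb N.$$

For comparison, the cold-start bound of [6, Thm 3.6(c)] assumes (Conv). It is of order $d^3$, times the squared ratio of an outer radius to an inner radius, times the fifth power of a logarithm.

#### 3.2.1. Which targets are new?

The contraction used in the experiments of [6] is $\mathrm{RC}_\beta(y)=y(1-|y|^\beta)^{-1/\beta}$. For very heavy tails, tuning its parameters cannot produce (Conv).

**Proposition 3.5.** *Let $\pi$ be positive and $C^2$, with $\sup_x\pi(x)|x|^{d+2}=\infty$. Let $\beta,R>0$ and $\mu\in\mathbb R^d$, and let $\mathcal T$ be a $C^3$-diffeomorphism of the closed unit ball. Then the pull-back of $\pi$ under $z\mapsto\mu+R\,\mathrm{RC}_\beta(\mathcal T(z/R))$ is not log-concave.*

This applies to every Student-$t$ and skewed Student-$t$ law with fewer than two degrees of freedom, and to every Möbius automorphism. All these laws satisfy (Cvx-$\alpha$), with $\alpha$ the number of degrees of freedom.

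### 3.3. Related literature

*Heavy-tailed sampling.* Chandrasekaran, Deshpande and Vempala [7] analysed the ball walk for a class of densities that includes the Cauchy law. Their bounds are polynomial in $1/\varepsilon$.

Milinanni, Farghly and Yang [13] treat spherical projection samplers for convex measures, under a quantile condition and derivative bounds on a positive $C^2$ density. For fixed $\alpha>1$, fixed accuracy and bounded warmness, their exponent of $d$ exceeds $3+3/(\alpha-1)$. With radial symmetry and a curvature condition, it exceeds $2+2/(\alpha-1)$. Our exponent is $2$ after preconditioning, for all $\alpha>0$ and without smoothness.

Rudolf and Schär [15] prove a dimension-free gap for Gibbsian polar slice sampling. This is a better rate than ours, but their heavy-tailed result requires rotational invariance and $\alpha>2$.

*Hit-and-Run.* Kook and Vempala [12] proved a gap of order at least $r^2/(d^2C_P)$ for the uniform law on a convex body with inradius $r$ and Poincaré constant $C_P$. We follow their strategy. It passes from a Poincaré inequality to an improved one weighted by distance to the boundary, then to the divergence equation, and then by duality to the gap.

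The set $K$ is the classical ratio-of-uniforms region. The HITRO sampler [10] runs uniform Hit-and-Run inside such a region. For $\alpha\ge1$, [12] therefore gives that different chain a gap of the same order as ours. It does not cover DCS, whose moves lift only to horizontal lines in a non-convex set, or the case $\alpha<1$, where the lifted measure has a singular weight that is not log-concave. Appendix A deals with these difficulties. Uniform Hit-and-Run on bi-Lipschitz images of convex sets was studied under a curvature condition in [1].

*Analytic tools.* The link between improved Poincaré inequalities and the divergence equation is known; see [16] for the unweighted case and [2] for weighted versions. Lemma A.4 gives a direct proof of the dimension-free weighted form that we need. In Lemma A.2, the use of a guiding function to control most needles follows Klartag's proof of E. Milman's theorem [11].

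We use the recently proved Kannan–Lovász–Simonovits conjecture [3, Thm 1.1] once, in the form
$$C_P(K)\le C\|\operatorname{Cov}K\|_{\rm op},\tag{4}$$
where $C_P(K)$ is the Poincaré constant of the uniform law on $K$. Without (4), Theorem 3.1(a) holds with $C_P(K)/r^2$ in place of $\kappa$.

## 4. Conclusion

For DCS with Hit-and-Run, convexity of the target measure can replace log-concavity of the pull-back, and it gives a quadratic relaxation time after preconditioning. Our bounds count transitions and do not include the cost of finding $(\mu,A)$. We do not claim that the factor $a^{-5}$ or the cold-start exponent is optimal. We have not treated the Ball Walk, Dikin and Langevin versions of DCS.

## Appendix A. Proofs

### A.1. Lifting the chain

The shear $\Psi(y,t):=(y,t+|y|)$ preserves volume in $\mathbb R^N$, and both $\Psi$ and $\Psi^{-1}$ are $2$-Lipschitz. If $s=t+|y|$ and $z=y/s$, then $\mathrm{RC}(z)=y/t$ and $sW(z)=tV(y/t)$. Hence
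$$\Omega:=\Psi(K)=\{(y,s):|y|<s,\ sW(y/s)<1\}.$$

Let $m$ be the probability measure on $K$ with density proportional to $t^{a-1}$. Its image on $\Omega$ has a probability density $w\propto(s-|y|)^{a-1}$. We write $\|\cdot\|$ for the norm of $L^2(\Omega,w)$.

In the coordinates $(z,s)$, the measure $w\,dy\,ds$ is proportional to
$$s^{d+a-1}(1-|z|)^{a-1}\mathbf 1\{sW(z)<1\}\,dz\,ds.\tag{5}$$
So if $Z_0\sim\nu_B$ and $s$ is drawn as in the algorithm, then $(sZ_0,s)$ has density $w$.

**Lemma A.1.** *For each rule, $Q$ is $\nu_B$-reversible and positive semidefinite. For bounded measurable $f$, define on $\Omega$*
$$F(y,s):=f(y/s),\qquad F_\theta(y,s):=\mathbb E[f(Z_1)\mid Z_0=y/s,\ s,\ \theta].$$
*Then $F_\theta$ is constant on every segment in $\Omega$ with direction $(\theta,0)$, and*
$$\mathbb E_\theta\|F-F_\theta\|^2\le2\mathcal E(f).\tag{6}$$

*Proof.* Given $\theta$, rule (E) acts as the conditional expectation given the chord. This is an orthogonal projection, and $F_\theta$ depends only on the chord.

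For (S) and (N), condition on $s$ and the chord. By (5), $Z_0$ then has law proportional to $\lambda|_\Sigma$. In both cases the conditional kernel has the form
$$q(z,dz')=\Big(\int\mathbf 1_{I\cap\Sigma}(z)\mathbf 1_{I\cap\Sigma}(z')\,\varpi(dI)\Big)\lambda(dz'),\tag{7}$$
where $\varpi$ is a measure, independent of $z$, on intervals whose endpoints lie outside $\Sigma$.

For (S), the measure $\varpi$ is concentrated on $I=\mathcal C$. For (N), sum over the finite histories of rejected points and retained sides. A history with final bracket $I$ has probability density equal to $\mathbf 1_I(z)$ times a factor independent of $z$. The procedure terminates almost surely, because the bracket always contains the component of the open set $\Sigma$ that contains $z$.

The kernel (7) is symmetric and positive semidefinite on $L^2(\lambda|_\Sigma)$, and it depends on $z$ only through its component in $\Sigma$. Averaging over $s$ and the chord gives the claims about $Q$. Finally, (6) is the conditional Jensen inequality. ∎

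### A.2. A Poincaré inequality with a singular weight

Let $g$ be a log-concave probability density on $\mathbb R$ with distribution function $G$, median $x_*$ and standard deviation $\sigma$. It is standard that $g\circ G^{-1}$ is concave on $(0,1)$ and that $(\sqrt{12}\,\sigma)^{-1}\le\sup g\le\sigma^{-1}$. Consequently, for $x$ in the interior of the support,
$$\min\{G(x),1-G(x)\}\le4\sigma g(x),\qquad g(x')\le2g(x)\ \text{ if }x'\le x\le x_*.\tag{8}$$
The bound $\sup g\le\sigma^{-1}$ also gives $\int|x-b|g(x)\,dx\ge\sigma/4$ for every $b\in\mathbb R$.

The Cheeger constant of a probability measure $\rho$ is the largest $\mathfrak h$ such that $\rho^+(E)\ge\mathfrak h\,\rho(E)$ whenever $\rho(E)\le1/2$. Here $\rho^+$ is the lower outer Minkowski content. Cheeger's inequality bounds the Poincaré constant by $4/\mathfrak h^2$. We use three further known facts, in which $\mathsf U$ is the uniform law on a bounded open convex set and $P$ is its Poincaré constant.

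- **Bobkov–Houdré [4].** A density $\rho$ on an interval has $\mathfrak h=\operatorname{ess\,inf}_x\rho(x)/\min\{\int_{-\infty}^x\rho,\int_x^\infty\rho\}$.
- **Gromov–Milman concentration.** Every $1$-Lipschitz $\varphi$ satisfies $\int\exp(|\varphi-\mathsf U(\varphi)|/\sqrt P)\,d\mathsf U\le C$.
- **Needle decomposition [11, Thms 1.2, 1.4, 1.5].** Let $f$ be bounded and nowhere zero, with $\mathsf U(f)=0$. There are a $1$-Lipschitz function $\varphi$, a partition into segments $I$ up to a null set, and a disintegration $\mathsf U=\int\mathsf U_I\,\varrho(dI)$ into probability measures. For almost every $I$, the measure $\mathsf U_I$ has a log-concave density on $I$, $\mathsf U_I(f)=0$, and $\varphi$ is an arclength parameter on $I$.

**Lemma A.2.** *Let $K'$ be a bounded open convex set with closure in $\{t>0\}$. The probability measure $m'\propto t^{a-1}\mathbf 1_{K'}\,dy\,dt$ satisfies*
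$$\operatorname{Var}_{m'}h\le Ca^{-4}C_P(K')\int|\nabla h|^2\,dm',\qquad h\in H^1(K').$$

*Proof.* Let $\mathsf U$ be uniform on $K'$ and put $P=C_P(K')$.

*Step 1: one dimension.* Let $g$ be as in (8), and let $t(x)$ be affine and positive on its support. We claim that the law with density proportional to $\rho=t^{a-1}g$ has Cheeger constant at least $a/(24\sigma)$.

By reflection, assume that $t$ is non-decreasing. If $x\ge x_*$, then $\int_x^\infty\rho\le4\sigma\rho(x)$ by (8).

Now let $x<x_*$. The points $x'<x$ with $t(x')\ge t(x)/2$ contribute at most $8\sigma\rho(x)$ to $\int_{-\infty}^x\rho$. If other points remain, then $t$ has a zero $x-\ell$, and these points satisfy $x-x'\ge\ell/2$. Integrating the second inequality in (8) over $(x',x)$ gives
$$\tfrac\ell2\, g(x')\le2G(x)\le8\sigma g(x).$$
Since $\int_{x-\ell}^xt^{a-1}=\ell\,t(x)^{a-1}/a$, these points contribute at most $16\sigma\rho(x)/a$. The Bobkov–Houdré formula proves the claim.

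*Step 2: for every measurable $E$, we have $m'(E)\le4\,\mathsf U(E)^a$.* Under $\mathsf U$, the coordinate $t$ has a log-concave density $g$. Rescale $t$ so that its median is $1$. Then $\mathcal Z:=\int t^{a-1}d\mathsf U\ge1/2$.

Put $b=\mathsf U(E)$, which we may assume positive. Then $m'(E\cap\{t\ge b\})\le b^a/\mathcal Z\le2b^a$. Also, by (8),
$$m'(t<b)=\frac{b^a}{\mathcal Z}\int_0^1t^{a-1}g(bt)\,dt\le2b^a.$$

*Step 3: localisation.* Let $0<m'(E)\le1/2$. Apply the needle decomposition of $\mathsf U$ to $f=(\mathbf 1_E-m'(E))\,t^{a-1}$. Reweighting gives $m'=\int m_I\,\tilde\varrho(dI)$, where the probability measures $m_I\propto t^{a-1}\mathsf U_I$ satisfy $m_I(E)=m'(E)$.

Let $\sigma_I$ be the standard deviation of arclength under $\mathsf U_I$. Then $\int|\varphi-\mathsf U(\varphi)|\,d\mathsf U_I\ge\sigma_I/4$. Jensen's inequality and concentration give
$$\int\exp\big(\sigma_I/(4\sqrt P)\big)\,\varrho(dI)\le C.$$
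The union of the needles with $\sigma_I>j\sqrt P$ therefore has $\mathsf U$-measure at most $Ce^{-j/4}$. By Step 2, its $m'$-measure is at most $1/2$ when $j=C'/a$ for a large universal $C'$.

Fatou's lemma and Step 1, applied on the remaining needles, yield
$$(m')^+(E)\ge\int m_I^+(E\cap I)\,\tilde\varrho(dI)\ge\frac{ca^2}{\sqrt P}\,m'(E).$$
Cheeger's inequality proves the lemma for Lipschitz $h$. Such functions are dense in $H^1(K')$, and the weight is bounded above and below on $K'$. ∎

### A.3. An improved Poincaré inequality

**Lemma A.3.** *There is a bounded, locally Lipschitz function $\delta:\Omega\to(0,\infty)$ such that*
$$|\nabla\delta|\le1,\qquad\delta|\nabla w|\le w\quad\text{a.e.},\qquad\{\delta\ge\epsilon\}\text{ is compact for every }\epsilon>0,\tag{9}$$
*and*
$$\operatorname{Var}_wh\le C\Lambda\,\|\delta\nabla h\|^2\qquad\text{for all }h\in H^1_{\rm loc}(\Omega)\cap L^2(w).\tag{10}$$

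*Proof.* Let $p_0$ be the centre of a ball of radius $r$ in $K$. Each $p\in K\setminus\{p_0\}$ has a unique representation $p=b+u(p_0-b)$ with $b\in\partial K$ and $u\in(0,1)$. Set $u(p_0)=1$.

The function $u$ is one minus the gauge of $K$ about $p_0$, so it is $1/r$-Lipschitz. Writing $t_b$ and $t_0$ for the last coordinates of $b$ and $p_0$, we have $t=(1-u)t_b+ut_0\ge ur$. Put
$$\delta:=\tfrac r2\,u\circ\Psi^{-1}.$$
Since $|\nabla w|\le\sqrt2\,w/t$ with $t=s-|y|$, this function satisfies (9). Because $\Psi$ is $2$-Lipschitz, (10) follows once we prove, for $h\in H^1_{\rm loc}(K)$,
$$\operatorname{Var}_mh\le Ca^{-5}N^2\|\operatorname{Cov}K\|_{\rm op}\int u^2|\nabla h|^2\,dm.\tag{11}$$

The set $K'=\{u>1/(2N)\}$ is a smaller homothetic copy of $K$, with closure in $K$. Subtract from $h$ its $m$-average over $K'$. Lemma A.2 and (4) give
$$\int_{K'}h^2\,dm\le Ca^{-4}N^2\|\operatorname{Cov}K\|_{\rm op}\int u^2|\nabla h|^2\,dm.\tag{12}$$

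It remains to treat the boundary layer. Fix $b$, and regard $h$ and $\omega=t^{a-1}$ as functions of $u$. For almost every $b$, the function $h$ is locally absolutely continuous, with $|h'|\le\operatorname{diam}K\,|\nabla h|$. Since $ut'\le t$, we have $(u\omega)'\ge a\omega$. Integration by parts gives, for $0<\epsilon<u_1<1$,
$$a\int_\epsilon^{u_1}h^2\omega\le u_1\omega(u_1)h(u_1)^2+2\int_\epsilon^{u_1}|hh'|\,u\omega.$$
Use $2|hh'|u\le\frac a2h^2+\frac2au^2h'^2$, let $\epsilon\downarrow0$, and average over $u_1\in(\frac1{2N},\frac1N)$. This yields
$$\int_0^{1/(2N)}h^2\omega\le\frac4a\int_{1/(2N)}^{1/N}h^2\omega+\frac4{a^2}\int_0^{1/N}u^2h'^2\omega.$$

Lebesgue measure on $K$ is the product of $(1-u)^{N-1}du$ and a measure on $\partial K$. For $u\le1/N$ we have $e^{-1}\le(1-u)^{N-1}\le1$. Hence
$$\int_{K\setminus K'}h^2\,dm\le\frac{4e}a\int_{K'}h^2\,dm+\frac{4e(\operatorname{diam}K)^2}{a^2}\int u^2|\nabla h|^2\,dm.$$
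Together with (12) and (3), this proves (11). ∎

### A.4. The divergence equation

For a vector field $J$ on $\Omega$, put
$$[J]^2:=\int_\Omega\frac{|\nabla J|^2+\delta^{-2}|J|^2}{w}.$$
The next lemma uses (9) and (10), but no convexity of $\Omega$.

**Lemma A.4.** *Let $F\in L^2(w)$ satisfy $\int Fw=0$. There are compactly supported fields $J_\epsilon\in H^1(\Omega;\mathbb R^N)$ such that $[J_\epsilon]\le C\sqrt\Lambda\,\|F\|$ and $w^{-1}\operatorname{div}J_\epsilon\to F$ in $L^2(w)$ as $\epsilon\downarrow0$.*

*Proof.* Consider the mean-zero functions $h\in H^1_{\rm loc}\cap L^2(w)$ with $\|\delta\nabla h\|<\infty$. By (10), they form a Hilbert space under the norm $\|\delta\nabla h\|$. The Riesz theorem gives an element $h$ such that, in the weak sense,
$$J:=\delta^2w\nabla h\quad\text{satisfies}\quad\operatorname{div}J=Fw,\qquad\Gamma:=\|\delta\nabla h\|\le C\sqrt\Lambda\,\|F\|.$$
The coefficient $\delta^2w$ is positive and locally Lipschitz, so $h\in H^2_{\rm loc}$ by interior regularity [8, Thm 8.8]. By (9), $|\nabla(\delta^2w)|\le3\delta w$. The equation therefore gives
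$$\|\delta^2\Delta h\|\le\|F\|+3\Gamma.$$

For every compactly supported Lipschitz function $\psi$,
$$\int\psi\,\big(|\nabla^2h|^2-(\Delta h)^2\big)=\int\big(\Delta h\,\nabla h-\nabla^2h\,\nabla h\big)\cdot\nabla\psi.$$
For smooth $h$ this is integration by parts, and it extends to $H^2_{\rm loc}$ by mollification.

Take $\psi=\delta_\epsilon^4w$ with $\delta_\epsilon=(\delta-\epsilon)_+$. By (9), $|\nabla\psi|\le5\delta_\epsilon^2\delta w$. The finite numbers $A_1=\|\delta_\epsilon^2\nabla^2h\|$ and $A_2=\|\delta_\epsilon^2\Delta h\|$ thus satisfy
$$A_1^2-A_2^2\le5(A_1+A_2)\Gamma,$$
so $A_1\le A_2+5\Gamma$. Letting $\epsilon\downarrow0$ gives $\|\delta^2\nabla^2h\|\le\|F\|+8\Gamma$. Consequently
$$\|w^{-1}\nabla J\|\le\|F\|+11\Gamma,\qquad\|(\delta w)^{-1}J\|=\Gamma.$$
As $\Lambda\ge c$, we obtain $[J]\le C\sqrt\Lambda\,\|F\|$.

Finally, let $J_\epsilon=\chi_\epsilon J$ with $\chi_\epsilon=\min\{1,(\delta/\epsilon-1)_+\}$. Since $|\nabla\chi_\epsilon|\le2\delta^{-1}\mathbf 1\{\delta\le2\epsilon\}$, we have $[J_\epsilon]\le C[J]$. By dominated convergence,
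$$w^{-1}\operatorname{div}J_\epsilon=\chi_\epsilon F+w^{-1}J\cdot\nabla\chi_\epsilon\longrightarrow F\quad\text{in }L^2(w).\qquad∎$$

### A.5. Proof of Theorem 3.1

**(a)** By density, it suffices to consider bounded $f$ with mean zero. Let $F$ and $F_\theta$ be as in Lemma A.1, so that $\|F\|^2=\operatorname{Var}_{\nu_B}f$. Let $J=(J^y,J^s)\in H^1(\Omega;\mathbb R^d\times\mathbb R)$ have compact support. Write $p=(y,s)$ and $z=y/s$.

*Step 1: reduction to a horizontal field.* The function $F$ is constant along rays from the origin. In polar coordinates, $\operatorname{div}(gp)=|p|^{1-N}\partial_{|p|}(|p|^Ng)$. Hence $\int F\operatorname{div}(gp)=0$ for every compactly supported $g\in H^1(\Omega)$.

Take $g=J^s/s$. Then $J-gp=(\hat J,0)$, where $\hat J=J^y-zJ^s$. With the $d\times d$ matrix $M:=\nabla_y\hat J$, we obtain
$$\int F\operatorname{div}J=\int F\operatorname{tr}M.$$

*Step 2: duality.* The standard moment identities on the sphere give
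$$d\,\mathbb E_\theta[\theta^\top M\theta]=\operatorname{tr}M,\qquad d^2\,\mathbb E_\theta[(\theta^\top M\theta)^2]\le(\operatorname{tr}M)^2+2|M|^2.$$
Moreover, $\theta^\top M\theta$ is the derivative of the compactly supported function $\theta\cdot\hat J$ in the direction $(\theta,0)$. Lemma A.1 and Fubini's theorem therefore give $\int F_\theta\,\theta^\top M\theta=0$. By Cauchy–Schwarz and (6),
$$\int F\operatorname{div}J=d\,\mathbb E_\theta\int(F-F_\theta)\,\theta^\top M\theta\le\sqrt{2\mathcal E(f)}\,\Big(\int\frac{(\operatorname{tr}M)^2+2|M|^2}w\Big)^{1/2}.\tag{13}$$

*Step 3: a dimension-free bound on $M$.* Differentiating $\hat J$ gives
$$M=\nabla_yJ^y-z\otimes\nabla_yJ^s-\frac{J^s}sI_d,\qquad\operatorname{tr}M=\operatorname{div}J-\partial_sJ^s-z\cdot\nabla_yJ^s-\frac{d\,J^s}s.$$
Since $|z|<1$,
$$|M|+|\operatorname{tr}M|\le|\operatorname{div}J|+4|\nabla J|+2d\,|J|/s.$$

To absorb the factor $d$ in the last term, apply Hardy's inequality in $\mathbb R^N$,
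$$\int\frac{|v|^2}{|p|^2}\le\frac4{(N-2)^2}\int|\nabla v|^2,$$
to the compactly supported field $v=J/\sqrt w$. By (9), $\int|\nabla v|^2\le2[J]^2$. Also $|p|^2\le2s^2$ on $\Omega$. Thus
$$\int\frac{d^2|J|^2}{s^2w}\le\frac{16d^2}{(d-1)^2}[J]^2\le64[J]^2.$$
Inequality (13) becomes
$$\int F\operatorname{div}J\le C\sqrt{\mathcal E(f)}\,\big(\|w^{-1}\operatorname{div}J\|+[J]\big).$$
Insert the fields $J_\epsilon$ of Lemma A.4 and let $\epsilon\downarrow0$. This gives $\|F\|^2\le C\sqrt{\Lambda\,\mathcal E(f)}\,\|F\|$, which proves (a).

**(b)** Let $(Y,T)$ be uniform on the set $K$ of the original target. Preconditioning replaces $K$ by its image under $(y,t)\mapsto(A^{-1}(y-\mu t),t)$. Choose
$$\mu=\frac{\operatorname{Cov}(Y,T)}{\operatorname{Var}T},\qquad A=\Big(\frac{\operatorname{Cov}(Y-\mu T)}{\operatorname{Var}T}\Big)^{1/2}.$$
The new covariance matrix is $(\operatorname{Var}T)I_N$, so $\kappa\le1$ by (3).

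**(c)** Here $K=(0,1)^N$, so $\operatorname{Cov}K=I_N/12$ and $r=1/2$. In stationarity, $Z_0=y/s$, where $y$ is uniform on $(0,1)^d$ and $|y|\le s\le1+\sqrt d$. By symmetry, $\mathbb EZ_0$ is a multiple of $(1,\dots,1)$. Writing $\bar y$ for the average of the coordinates of $y$, we get
$$\mathbb E|Z_0-\mathbb EZ_0|^2\ge\frac{\mathbb E\sum_i(y_i-\bar y)^2}{(1+\sqrt d)^2}=\frac{d-1}{12(1+\sqrt d)^2}\ge c.$$

Let $\theta_i^\pm$ be the positive and negative parts of $\theta_i$. By standard concentration, outside an event of probability $Ce^{-cd}$ we have $|y|\ge\sqrt d/2$ and $\sum_i\theta_i^\pm\ge c\sqrt d$ for both signs.

The point $Z_1$ lies in the positive orthant. So if $|y|\ge\sqrt d/2$ and $|Z_1-Z_0|>v$, then for one of the two signs, $y_i>\frac12v\sqrt d\,\theta_i^\pm$ for all $i$. Given $\theta$, this event has probability at most $\exp(-\frac12v\sqrt d\sum_i\theta_i^\pm)$. Hence
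$$\mathbb P(|Z_1-Z_0|>v)\le2e^{-cvd}+Ce^{-cd}.$$
Since $|Z_1-Z_0|\le2$, it follows that $\mathbb E|Z_1-Z_0|^2\le Cd^{-2}$. Summing the inequality $\operatorname{gap}(Q)\operatorname{Var}f\le\mathcal E(f)$ over the $d$ coordinate functions proves (c). ∎

### A.6. Proof of Theorem 3.4

Total variation is invariant under $\mathrm{RC}$, so we work on the ball. In (b) and (c) we may assume $\varepsilon\le1/4$, and it suffices to reach accuracy $C\varepsilon$.

**(a)** Since $Q$ is reversible and positive semidefinite, the distance after $n$ steps is at most $\frac12\sqrt H\,(1-\operatorname{gap}(Q))^n$. Apply Theorem 3.1(a).

**(b)** We show that the law of $Z_1$ is close to a warm one.

By convexity and (Cold), $V$ is $2L^2W_*$-Lipschitz on $x+B(1/(2L))$. As $V\ge W_*$, the function $\log V$ is $2L^2$-Lipschitz there. Let $z=\mathrm{RC}^{-1}(x)$. On $z+B(1/(4L))$ we have $1-|z'|\ge1/(4L)$, so $\mathrm{RC}$ is $16L^2$-Lipschitz on this ball.

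Put $\eta=\varepsilon/(40NL^4)$. For $|z'-z|\le\eta$, these estimates give
$$(d+a)\Big|\log\frac{W(z')}{W(z)}\Big|\le\varepsilon,\qquad\Big|\log\frac{1-|z'|}{1-|z|}\Big|\le\varepsilon,\qquad\frac12\le\frac{\pi_B(z')}{\pi_B(z)}\le2.\tag{14}$$

Let $\mathcal G=\{\zeta<e^{-\varepsilon}\}$, an event of probability at least $1-\varepsilon$. We claim that, for each rule,
$$\mathbb P(Z_1\in z+\theta\,dv,\ \mathcal G\mid\theta)\le\frac{\pi_B(z+v\theta)}{\eta\,\pi_B(z)}\,dv.\tag{15}$$
For (E) this is immediate from (14).

For (S) and (N), on $\mathcal G$ the segment $I=\{z+v\theta:|v|<\eta\}$ lies in $\Sigma$. The kernel (7) is then the same at all points of $I$, and it preserves $\lambda|_\Sigma$. Hence $\lambda(I)\,q(z,\cdot)\le\lambda|_\Sigma$. Also $\lambda(I)\ge\eta(1-|z|)^{a-1}$, and a point $z'$ of the chord lies in $\Sigma$ with probability at most $(W(z)/W(z'))^{d+a}$. This proves (15).

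By (14) and (15), the event $\mathcal G\cap\{|Z_1-z|\le\varepsilon\eta\}$ has probability at most $4\varepsilon$. On the rest of $\mathcal G$, polar coordinates show that $Z_1$ has Lebesgue density at most
$$\frac{2\pi_B(z')}{|\mathbb S^{d-1}|\,(\varepsilon\eta)^d\,\pi_B(z)}.$$
By (1), $\int\pi_B\le W_*^{-(d+a)}|\mathbb S^{d-1}|/a$ and $\pi_B(z)\ge(LW_*)^{-(d+a)}$. The law of $Z_1$ is therefore the sum of a measure of mass at most $5\varepsilon$ and a measure bounded by $H\nu_B$, where
$$H=\frac{2L^{d+1}}{a(\varepsilon\eta)^d},\qquad\log H\le Cd\log\frac{dL}{a\varepsilon}.$$
The $L^2$ estimate in (a), applied to the second measure, proves (b).

**(c)** Assumption (Tail) gives
$$1+|x|\le V(x)\le k(1+|x|)^2.\tag{16}$$
Thus $\{|y|<t<1/(4k)\}\subset K\subset\{|y|+t<1\}$, and so $\kappa\le Ck^2$.

We now show that one step from any $z\in B(1)$ reaches, with high probability, a point satisfying (Cold) with controlled $L$. Let $\bar V(y,t)=t\,\pi(y/t)^{-1/(d+\alpha)}$ and $W_\alpha(z)=\bar V(z,1-|z|)$. Then
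$$\pi_B(z)=W_\alpha(z)^{-(d+\alpha)}(1-|z|)^{\alpha-1}.$$
The function $\bar V$ is convex and $1$-homogeneous on $\{t>0\}$, hence subadditive. It also satisfies $|y|+t\le\bar V\le k(|y|+t)$. For $|z''|<|z'|$, it follows that
$$W_\alpha(z'')\le W_\alpha(z')+\bar V(z''-z',|z'|-|z''|)\le W_\alpha(z')\,(1+2k|z''-z'|).\tag{17}$$

Put $\eta=\varepsilon/(kd)$ and $\vartheta=\varepsilon^{1/a}$. Write $z=|z|e$ with $|e|=1$. The half-length $\ell$ of the chord satisfies
$$\ell^2=1-|z|^2+(z\cdot\theta)^2\ge(e\cdot\theta)^2.$$
Hence $\mathbb P(\ell<\eta)\le\sqrt d\,\eta\le\varepsilon$.

Suppose that $\ell\ge\eta$. Let $z(v)$ be the point of the chord at distance $v\le\eta$ from a given endpoint. The function $\phi(v)=1-|z(v)|$ is concave and increasing, with $\phi(0)=0$. So $\vartheta\phi(v)\le\phi(\vartheta v)\le\phi(v)$. By (17) and the bound $(1+2k\eta)^{d+\alpha}\le3$,
$$\pi_B(z(\vartheta v))\le3\vartheta^{a-1}\pi_B(z(v)).$$
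Integrating gives
$$\int_0^{\vartheta\eta}\pi_B(z(v))\,dv\le3\varepsilon\int_0^\eta\pi_B(z(v))\,dv.$$

Thus, with probability at least $1-4\varepsilon$, the point $Z_1$ is at distance at least $\vartheta\eta$ from both endpoints of the chord. In that case $1-|Z_1|^2\ge(\vartheta\eta)^2$, so $1+|X_1|\le L_0:=2(\vartheta\eta)^{-2}$. By (16), $X_1$ then satisfies (Cold) with $L=4kL_0^2$. Part (b) gives
$$\sup_x\tau(\varepsilon,\delta_x)\le C\Lambda\,\frac da\,\log\frac{dk}\varepsilon.$$
The distance to stationarity is non-increasing in $n$, so solving for $\varepsilon$ proves (c). ∎

## Appendix B. Examples

**Example B.1 (Skewed Student-$t$ laws).** Let $0<\alpha\le d$ and $\xi\in\mathbb R^d$. Let $T_{d+\alpha}$ be the univariate Student distribution function with $d+\alpha$ degrees of freedom. After rescaling by $\sqrt\alpha$, the standard skewed Student-$t$ density is proportional to
$$\pi(x)=\pi_0(x)\,T_{d+\alpha}\Big(\xi\cdot x\,\sqrt{\tfrac{d+\alpha}{1+|x|^2}}\Big),\qquad\pi_0(x)=(1+|x|^2)^{-(d+\alpha)/2}.$$
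We claim that $\pi$ satisfies (Cvx-$\alpha$), and that $\kappa\le C\alpha'/d$ with $\alpha'=\max\{\alpha,1\}$. Theorem 3.1 then gives, for every $\xi$,
$$\operatorname{gap}(Q)\ge\frac{c\,a^5}{\alpha'd}.$$

A change of variables shows that $\pi$ is proportional to the $x$-marginal of
$$(1+|x|^2+v^2)^{-(d+1+\alpha)/2}\,\mathbf 1\{v<\xi\cdot x\}.$$
This function satisfies (Cvx-$\alpha$) in dimension $d+1$, and the property passes to marginals [5].

Let $K_0$ be the set $K$ associated with $\pi_0$. For $p=(y,t)$ with $t>0$, put $\gamma=t/|p|$. Then
$$K_0=\{p:\ t>0,\ |p|<\gamma^{(\alpha-a)/(d+a)}\}.$$
The exponent lies in $[0,1]$. So $K_0$ lies in the unit ball and contains the ball of radius $1/2$ centred at $(0,1/2)$.

Under the uniform law on $K_0$, the variable $\gamma^2$ has the $\mathrm{Beta}(\alpha'/2,d/2)$ law, so $\mathbb Et^2\le\alpha'/d$. By rotational symmetry, the second-moment matrix is diagonal and $\mathbb Ey_i^2\le1/d$.

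We have $\pi\le\pi_0$ everywhere and $\pi\ge\pi_0/2$ on $\{\xi\cdot x\ge0\}$. Hence
$$2^{-1/(d+a)}\big(K_0\cap\{\xi\cdot y\ge0\}\big)\subset K\subset K_0.$$
It follows that $r\ge1/8$ and $\operatorname{vol}K\ge\operatorname{vol}K_0/8$. Therefore $\|\operatorname{Cov}K\|_{\rm op}\le8\alpha'/d$, which proves the claim.

**Proof of Proposition 3.5.** Rescale the ball to radius one. With $y=\mathcal T(z)$ and $x=\mu+R\,\mathrm{RC}_\beta(y)$, we have, up to an additive constant,
$$\log\pi_B(z)=\log\pi(x)-(1+d/\beta)\log(1-|y|^\beta)+\log|\det D\mathcal T(z)|.\tag{18}$$

Suppose first that $\beta\ge2$. By (18), $\pi_B(z)$ is comparable to $\pi(x)(1+|x|)^{d+\beta}$, which is unbounded. A finite concave function on a ball is bounded above, so $\pi_B$ is not log-concave.

Now let $\beta<2$. Put $z_0=\mathcal T^{-1}(0)$ and $y_\pm=\mathcal T(z_0\pm h)$. As $h\to0$, we have $|y_\pm|\asymp|h|$ and $y_++y_-=O(|h|^2)$. Since $\mathrm{RC}_\beta$ is odd and Lipschitz near $0$, also
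$$\mathrm{RC}_\beta(y_+)+\mathrm{RC}_\beta(y_-)=O(|h|^2).$$
The first and third terms in (18) thus have symmetric second differences $O(|h|^2)$ at $z_0$. The second difference of the middle term is at least $|y_+|^\beta+|y_-|^\beta\asymp|h|^\beta$. The total is positive for small $h\ne0$, which contradicts concavity. ∎
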